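# How Sharp Can a Stopping Rule Be? The Cost of a Narrow Gap under Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier receives Bradley–Terry comparisons, at a known scale $\beta$, of an $L_1$-smooth function on $\mathbb R^n$. It must decide whether the gradient at a given point has norm at most $\varepsilon$ or at least $(1+\eta)\varepsilon$. What does a narrow gap $\eta$ cost? We determine the answer up to absolute constants for every $n$ and $\eta\in(0,1]$, at success probability $2/3$ and in the noise-limited regime $A=\beta\varepsilon^2/L_1\le1$. With $\ell=2+\log(1/\eta)$, the adaptive complexity is
$$\Theta\!\left(\frac{n\,\ell^2(\log\ell)^{3/2}}{A^2\eta^2}+\frac1{A^2\eta^4}\right),$$
and the nonadaptive complexity is $\Theta(n/(A^2\eta^4))$. Thus adaptivity saves only a constant at a fixed gap, and saves a full factor $n$ at a sufficiently narrow one. Both logarithmic factors are necessary. The lower bound hides the excess norm in correlations between coarse and fine perturbations. The upper bound measures those correlations with probes assembled from earlier answers.

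> *"So, naturalists observe, a flea / Hath smaller fleas that on him prey."*
> —Jonathan Swift, *On Poetry: A Rhapsody* (1733)

## 1 Introduction

An optimizer guided by pairwise preferences needs a stopping rule. In the Bradley–Terry (BT) model, a query $(x,y)$ returns a fresh bit with mean
$$\sigma\big(\beta(f(x)-f(y))\big),\qquad \sigma(z)=1/(1+e^{-z}).\tag{1.1}$$
A rule based on finitely many such bits needs some slack. It should accept when $|\nabla f(\bar x)|\le\varepsilon$ and reject when $|\nabla f(\bar x)|\ge(1+\eta)\varepsilon$. The slack is not always ours to choose, because uncertainty about $\beta$ consumes it.

Anonymous (2026) measures this question by its *amplitude*, the smallest uniform distance, modulo constants, between potentials $\beta f$ with opposite answers. It equals $a=A\eta^2/4$, and every verifier needs $\Omega(a^{-2})$ comparisons. That paper obtains the rate $\eta^{-4}$ at fixed $n$, with a factor of order $n^3\log n$ between its bounds. It asks whether an adaptive verifier can attain $a^{-2}$ or must pay for the dimension.

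**The gap decides.** Put
$$\Lambda(\eta)=\ell^2(\log\ell)^{3/2},\qquad \ell=2+\log(1/\eta).$$
For $A\le1$ and success probability $2/3$, we show that the optimal cost is of order $\big(1+n\eta^2\Lambda(\eta)\big)a^{-2}$.

- *The dimension can disappear* (Section 2). For large $n$, the amplitude bound is attained exactly when $\eta\lesssim 1/(\sqrt n\,\log n\,(\log\log n)^{3/4})$. Nonadaptive verifiers pay $n/a^2$ at every gap.
- *A norm can hide between scales* (Section 3). Perturbations at logarithmically many radii force the factor $\Lambda(\eta)$, even for strongly convex objectives.
- *Answers can be pooled into one probe* (Section 4). A replacement lemma shows that a smooth function responds almost linearly to such a probe. This yields a matching estimator.
- *The same rates govern an uncertain scale* (Section 5), for tolerance ratios up to 2.

**Relation to prior work.** The closest work is Anonymous (2026); see Table 1. Chen, Scheinberg and Xiong (2026) show that estimating the whole gradient from smooth comparisons has optimal dependence $n^2\eta^{-4}$ on dimension and error. For linear functions on the unit ball, Maiti, Xu and Jamieson (2026) estimate the norm with $O(n/\eta^2)$ noisy values. Meisami (2026) shows that randomized nonadaptive designs lose only a logarithm there. Curvature makes the loss polynomial.

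Several tools are borrowed. Repeated random directions appear in Cutkosky et al. (2022), and concentration of symmetric differences in Shamir (2017). Meisami (2026) also computes a second query direction from first-stage data, in the linear model. Our unbiased logit estimator is that of Chayti, El Bakkali and Saadi (2026); see also DeGroot (1959). We use Lindeberg's replacement method, randomized multilevel sampling (Giles, 2008; Rhee & Glynn, 2015), and the method of mixtures (see Abbasi-Yadkori et al., 2011). Radially cut-off linear functions are standard hard instances (see Loginov et al., 2026).

**Table 1:** Orders of the cost in units of $a^{-2}$, for $A\le1$ and fixed confidence. Earlier bounds are those of Anonymous (2026), within that paper's parameter ranges.

| Verifier | Earlier lower bound | Earlier upper bound | This paper (both bounds) |
|---|---|---|---|
| Adaptive | $1$ | $n^3\log(2n)$; $n^2$ at $\eta=1$ | $1+n\eta^2\Lambda(\eta)$ |
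| Nonadaptive | $1$; $n$ at $\eta=1$ | $n^3\log(2n)$; $n^2$ at $\eta=1$ | $n$ |

## 2 The narrow-gap problem

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. For a function on $\mathbb R^n$, the latter refers to a standard Gaussian argument $Z$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. A function is $L$-smooth if its gradient is $L$-Lipschitz.

A *verifier* is a randomized algorithm that queries (1.1) at arbitrary pairs, within a fixed budget. For every $L_1$-smooth $f$ it must accept if $|\nabla f(\bar x)|\le\varepsilon$ and reject if $|\nabla f(\bar x)|\ge(1+\eta)\varepsilon$, each with probability at least $2/3$. It is *nonadaptive* if its queries depend only on its random seed. Let $T_{\rm ad}$ and $T_{\rm na}$ be the least budgets of general and nonadaptive verifiers.

**Theorem 2.1 (The cost of a narrow gap).** *Let $n\ge1$, $0<\eta\le1$ and $0<A=\beta\varepsilon^2/L_1\le1$, with $\beta$ known. Then*
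$$T_{\rm ad}\asymp\frac{n\Lambda(\eta)}{A^2\eta^2}+\frac1{A^2\eta^4},\qquad\qquad T_{\rm na}\asymp\frac n{A^2\eta^4}.$$
*The lower bounds hold for every $A>0$. They remain true when $f$ is promised to be $L_1/4$-strongly convex with $|\nabla f(\bar x)|\le3\varepsilon$.*

**Units.** We work with $\phi(x)=\beta f(\bar x+x/\sqrt{\beta L_1})$. This function is 1-smooth, and a query has logit $\phi(x)-\phi(y)$. With $G=\sqrt A$, the task is to tell $|\nabla\phi(0)|\le G$ from $|\nabla\phi(0)|\ge(1+\eta)G$.

## 3 Hiding a norm between scales

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. Define
$$B_r(x)=r\,\chi(|x|/r)\,x.$$
For a unit vector $v$, the *step* $\langle v,B_r\rangle$ changes the gradient at the origin by $rv$ and changes values by at most $r^2$. A single step gives three bounds.

**Proposition 3.1 (One scale).** *Let $A>0$ and $0<\eta\le1$.*

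*(a) $T_{\rm ad}\gtrsim 1/(A^2\eta^4)$.*

*(b) $T_{\rm na}\gtrsim n/(A^2\eta^4)$.*

*(c) $T_{\rm ad}\gtrsim (n-1)/(A^2\eta^2)$.*

Steps at many radii give more.

**Theorem 3.2 (Many scales).** *There is an absolute $\eta_0>0$ such that, for $A>0$, $\eta\le\eta_0$ and $n>2/\eta$,*
$$T_{\rm ad}\gtrsim n\Lambda(\eta)/(A\eta)^2.$$

These imply the lower bounds in Theorem 2.1. Indeed, $\Lambda(\eta)\lesssim1$ when $\eta>\eta_0$, and $n\Lambda(\eta)\lesssim\eta^{-2}$ when $n\le2/\eta$.

**Where the logarithms come from.** The following calculation motivates the proof in Appendix B. Take a coarse step of radius $R$ in direction $v$ and a fine step of radius $r$ in direction $w$, with $Rr=r_*^2$. The squared gradient contains the term $2r_*^2\langle v,w\rangle$. Spending $N$ queries at radius $R$ finds a direction whose squared overlap with $v$ is about $NR^4/n^2$. Another $N$ queries in that direction at radius $r$ give information $N^2r_*^8/n^2$ about $\langle v,w\rangle$. The correlation therefore costs $n/r_*^4$ queries to detect.

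There is room for $m\asymp\ell$ such pairs of radii. Their contributions add, so $r_*^2$ can shrink by a factor $m$, which raises the cost by $m^2$. We also couple each fine step to $S\asymp\log m$ coarse ones, with weights $S^{-1/2}$. This shrinks $r_*^2$ by a further $\sqrt S$ and makes each correlation $\sqrt S$ times more expensive. The total factor is $m^2S^{3/2}$.

## 4 Reading a norm across scales

Suppose we have noisy slopes $Y_1,\dots,Y_k$ in Gaussian directions $Z_1,\dots,Z_k$. The *pooled direction*
$$W=\frac1{|Y|}\sum_{l=1}^kY_lZ_l\qquad(W=0\text{ if }Y=0)\tag{4.1}$$
amplifies their common signal by $\sqrt k$. Since $W$ depends on the answers, it might also amplify the nonlinear part of the objective. The next lemma controls that effect.

**Lemma 4.1 (Pooled probes).** *Let $F:\mathbb R^n\to\mathbb R$ be odd and $(\lambda/\sqrt n)$-smooth, with $\nabla F(0)=0$. Let $(Z_l,Y_l)_{l\le k}$ be i.i.d., with $Z_l\sim N(0,I_n)$, $Y_l$ integer-valued, and $\|Y_l\|_8\le K$ for some $K\ge1$. Then*
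$$\Big\|\frac{|Y|}kF(W)-\big\langle\mathbb E\nabla F(Z),\,\mathbb E[Y_1Z_1]\big\rangle\Big\|_2\lesssim\lambda K^2\Big(\frac1{\sqrt k}+\sqrt{\frac kn}\Big).$$

An *evaluation* of a function $\psi$ at $x$ is a fresh random variable whose law depends only on $x$, with mean $\psi(x)$ and centered $L^8$ norm $O(1)$.

**Theorem 4.2 (Estimating a squared gradient).** *Let $\psi$ be odd and 1-smooth, with $|\nabla\psi(0)|\le G\le1$. Let $m\ge2$ be an integer and $\alpha=G^24^{-m}$. An adaptive algorithm estimates $|\nabla\psi(0)|^2$ within $O(\alpha)$, with probability at least $0.9$, from*
$$O\big((nm^2(\log m)^{3/2}+16^m)/\alpha^2\big)\quad\text{evaluations.}$$

**The estimator.** We split the squared norm into one term per dyadic radius and estimate each term with one pooled probe. The remaining bias is a sum of coarse–fine correlations, which we estimate from a random sample of pairs. Before sampling, we orthogonalize the coarse scales. Bessel's inequality then prevents a fine scale from being strongly correlated with many of them. This constraint corresponds to the weights $S^{-1/2}$ in the lower bound.

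Appendix D proves Theorem 4.2, simulates evaluations by comparisons, and deduces both upper bounds of Theorem 2.1.

## 5 When the scale is uncertain

Suppose only $\beta\in[\beta_{\min},\beta_{\max}]$ is known, and put $\rho=\beta_{\max}/\beta_{\min}$. Anonymous (2026) shows that $\varepsilon$-versus-$c'\varepsilon$ verification is possible exactly when $\rho<c'$.

**Corollary 5.1 (The edge in every dimension).** *Let $1\le\rho<c'\le2$, $\eta=c'/\rho-1$ and $A=\beta_{\max}\varepsilon^2/L_1\le1$. The adaptive and nonadaptive costs of unknown-scale verification over $L_1$-smooth functions have the orders in Theorem 2.1. This remains true under a budget $f(\bar x)-\inf f\le\Delta$, provided $\Delta\ge72\varepsilon^2/L_1$.*

*Proof.* The instance $(\beta,f)$ has the same answers as $(\beta_{\max},\beta f/\beta_{\max})$. The latter satisfies the known-scale promise with gap $\eta$, which gives the upper bounds.

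For the lower bounds, apply Theorem 2.1 at scale $\beta_{\min}$ and tolerance $\rho\varepsilon$, so that its parameter is $\rho A\asymp A$. Present a reject instance as $(\beta_{\min},f)$ and an accept instance as $(\beta_{\max},f/\rho)$. The answers are unchanged, and the unknown-scale promise holds. Strong convexity gives $f(\bar x)-\inf f\le2(3\rho\varepsilon)^2/L_1\le\Delta$. ∎

## 6 Discussion and conclusion

In the noise-limited regime, a narrowing gap passes through two ranges. In the first, the cost is $n/(A\eta)^2$ up to the factor $\Lambda(\eta)$. In the second, which begins slightly below $\eta=n^{-1/2}$, the amplitude alone determines the cost. Only adaptive verifiers reach the second range.

Our upper bounds assume $A\le1$, and all our bounds are at fixed confidence. We do not determine the joint dependence on the failure probability, the narrow-gap cost for $A>1$, or the effect of a Lipschitz Hessian.

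## Roadmap to the appendix

Appendix A collects the tools. Appendix B proves the lower bounds, Appendix C the pooled-probe lemma, and Appendix D the upper bounds. Transcripts always include the verifier's seed.

## A The toolkit

**Fact A.1.** We use the following standard inequalities.

(i) The KL divergence between the transcript laws of two instances is at most $\frac18\sum_t\mathbb E(\text{logit difference at query }t)^2$, with expectation under the first instance (Anonymous, 2026, Lemma B.4). If their correct answers differ, Pinsker's inequality makes it at least $2/9$.

(ii) For locally Lipschitz $H$, $\|H-\mathbb EH\|_2\le\||\nabla H|\|_2$ and $\|H-\mathbb EH\|_8\lesssim\||\nabla H|\|_8$ (Gaussian Poincaré; Pisier, 1986).

(iii) If a density $e^{-U}$ satisfies $I\preceq\nabla^2U\preceq I+M$ for a fixed matrix $M$, its covariance lies between $(I+M)^{-1}$ and $I$ (Cramér–Rao; Brascamp & Lieb, 1976).

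**Lemma A.2 (Gaussian priors under adaptive queries).** *Let $\xi\sim N(\theta b,I_q)$. Suppose that the logit of query $t$ is $\langle z_t,\xi\rangle+o_t$, where $z_t$ and $o_t$ are determined by the earlier transcript. Put $M=\sum_tz_tz_t^\top$.*

*(a) The Fisher information of the transcript about $\theta$ is at most*
$$\mathbb E\min_{b'}\big(|b-b'|^2+b'^\top Mb'\big).$$

*(b) If $\theta=0$ and $u$ is a unit vector determined by the transcript, then $|\langle\xi,u\rangle|\le\sqrt{2\operatorname{tr}M}+\zeta$ for some $\zeta\ge0$ with $\mathbb E\zeta^2\le10$.*

*Proof.* Write $\mathbb E_*$ for posterior expectation, $\mu=\mathbb E_*\xi$ and $\Sigma=(I+M)^{-1}$. The second derivative of $-\log\sigma$ lies in $[0,1]$. Hence Fact A.1(iii) applies to the posterior and to all its exponential tilts.

(a) The score is $\mathbb E_*\langle b,\xi-\theta b\rangle$. By the law of total variance, its variance is at most $\mathbb E(|b|^2-b^\top\Sigma b)$. The integrand equals the stated minimum, attained at $b'=\Sigma b$.

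(b) The covariance bound for tilts gives
$$\mathbb E_*e^{\langle h,\xi\rangle}\ge\exp\big(\langle h,\mu\rangle+\tfrac12h^\top\Sigma h\big).$$
Average over $h\sim N(0,I/2)$ and use $2I-\Sigma\preceq I+M$:
$$\mathbb E_*e^{|\xi|^2/4}\ge2^{q/2}\det(2I-\Sigma)^{-1/2}e^{|\mu|^2/4}\ge2^{q/2}e^{(|\mu|^2-2\operatorname{tr}M)/4}.$$
The left side has expectation $2^{q/2}$. Markov's inequality therefore gives $\mathbb E(|\mu|^2-2\operatorname{tr}M)_+\le4$. Also $\mathbb E\langle\xi-\mu,u\rangle^2\le1$. Take $\zeta=(|\mu|^2-2\operatorname{tr}M)_+^{1/2}+|\langle\xi-\mu,u\rangle|$. ∎

## B Proofs of the lower bounds

The Hessian of $\langle v,B_r\rangle$ vanishes outside $r/2<|x|<r$ and has operator norm $O(|v|)$ in every dimension. Fix $c_0\in(0,1]$ so that $c_0\langle v,B_r\rangle$ has Hessian norm at most $1/4$ whenever $|v|\le12$.

Every hard instance is the sum of $|x|^2/4$, a linear function, and such steps on disjoint shells. Its Hessian therefore lies between $I/4$ and $3I/4$. Write $x=(x',x_n)$ and $d=n-1$.

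### B.1 Proof of Proposition 3.1

For a unit vector $v$, compare
$$\phi_0=|x|^2/4+G\langle v,x\rangle,\qquad\phi_1=\phi_0+c_0\langle v,B_r(x)\rangle,\qquad c_0r=\eta G.$$
Their gradient norms at the origin are $G$ and $(1+\eta)G$. By Fact A.1(i),
$$\sum_t\mathbb E\langle v,B_r(x_t)-B_r(y_t)\rangle^2\gtrsim1.$$
Each term is at most $4r^4$, which proves (a). For a nonadaptive verifier the law of the queries does not depend on $v$. Averaging over uniform $v$ bounds each term by $4r^4/n$, which proves (b).

For (c), let $n\ge2$. Compare $\phi_0=|x|^2/4+Gx_n$ with $\phi_0+c_0\langle v,B_r(x')\rangle$, where $v$ is a unit vector in $\mathbb R^d$ and $c_0^2r^2=3\eta A$. The second function is a reject instance because $1+3\eta\ge(1+\eta)^2$. Under $\phi_0$ the queries do not depend on $v$, so averaging gives $Tr^4/d\gtrsim1$. ∎

### B.2 Proof of Theorem 3.2

Asymptotic notation refers to $\eta\to0$, uniformly in $A$ and in $n>2/\eta$.

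**Step 1 (the priors).** Put $m=\lfloor\frac18\log_2(1/\eta)\rfloor$ and $S=\lfloor\log_4m\rfloor$. Then $16^m\le\eta^{-1/2}\le\sqrt d$. Define $r_*$ and the radii by
$$c_0^2r_*^2\,m\sqrt S=3\eta A,\qquad R_i=r_*2^i\ \ (1\le i\le2m),\qquad r_j=r_*2^{-j}\ \ (1\le j\le m).$$
For $\theta\in[0,1]$, draw independently
$$v_i\sim N(0,I_d/d),\qquad\xi_{js}\sim N(\theta2^{-s},1)\quad(1\le s\le S).$$
Set $w_j=S^{-1/2}\sum_s\xi_{js}v_{j+s}$ and
$$\phi(x)=\frac{|x|^2}4+\kappa x_n+c_0\sum_i\langle v_i,B_{R_i}(x')\rangle+c_0\sum_j\langle w_j,B_{r_j}(x')\rangle,$$
where $\kappa^2=A-c_0^2\sum_iR_i^2-\frac32\eta A$. This is positive for small $\eta$, since $c_0^2\sum_iR_i^2\lesssim\sqrt\eta\,A$.

**Step 2 (the promises hold).** Let $\mathbf V$ have columns $v_i$. With probability $1-o(1)$, we have $\|\mathbf V\|_{\rm op}\le3$ and $|\xi_{j\cdot}|\le4\sqrt S$ for every $j$. For the second claim, Gaussian concentration bounds the failure probability by $me^{-2S}=o(1)$. On this event $|w_j|\le12$, so $\phi$ has the required Hessian bounds.

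The gradient at the origin is $(c_0\mathbf Vh,\kappa)$, where
$$h_i=R_i+h_i',\qquad h_i'=S^{-1/2}\sum_{j+s=i}r_j\xi_{js}.$$
On the same event, $|h'|\le4r_*$ and $|h|^2\lesssim r_*^2\sqrt d$. Given $\xi$, the variable $|\mathbf Vh|^2$ has the law of $|h|^2\chi_d^2/d$. It therefore differs from $|h|^2$ by $O_P(r_*^2)$. The cross term
$$\sum_iR_ih_i'=r_*^2S^{-1/2}\sum_{j,s}2^s\xi_{js}$$
has mean $\theta r_*^2m\sqrt S$ and standard deviation $O(r_*^2m)$, since $4^S\le m$. Consequently
$$|\nabla\phi(0)|^2=A+\big(6\theta-\tfrac32+o_P(1)\big)\eta A.$$
With probability $1-o(1)$, then, $\theta=0$ gives an accept instance and $\theta=1$ gives a reject instance, with gradient norm at most $3G$.

Let $P_\theta$ be the joint law of $\mathbf V$ and the transcript. Correctness forces $\mathrm{TV}(P_0,P_1)\ge1/3-o(1)$. Put
$$T_0=d\sqrt S/r_*^4\asymp n\Lambda(\eta)/(A\eta)^2.$$
We show that for $T\le T_0$ the Fisher information of $P_\theta$ satisfies $\mathcal I(\theta)\lesssim T/T_0$. This proves the theorem, because $\mathrm{TV}(P_0,P_1)\le\frac12\int_0^1\sqrt{\mathcal I(\theta)}\,d\theta$.

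**Step 3 (the scales share one budget).** Define
$$\delta_t(r)=B_r(x_t')-B_r(y_t'),\qquad\omega_t(r)=|\delta_t(r)|/r^2.$$
Since $|B_r(x')|\le r|x'|\mathbf 1\{|x'|\le r\}$, the sum of $\omega_t(r)$ over all our radii is at most 4. Hence the random loads
$$\pi_j=\frac1{T_0}\sum_t\omega_t(r_j),\qquad\Pi_i=\frac1{T_0}\sum_t\omega_t(R_i)$$
satisfy, on every transcript,
$$\sum_j\pi_j+\sum_i\Pi_i\le4T/T_0.\tag{B.1}$$

**Step 4 (overlap must be paid for).** Condition on $\xi$ and on all hidden vectors except $v_i$. Each logit is then affine in $v_i$, with coefficient
$$c_0\Big(\delta_t(R_i)+S^{-1/2}\sum_{j+s=i}\xi_{js}\delta_t(r_j)\Big).$$
The root sum of squares of the first part, over $t$, is $O(R_i^2\sqrt{T_0\Pi_i})$. That of the second part has $L^2$ norm $O(r_*^2\sqrt{T/S})=O(\sqrt d)$. Apply Lemma A.2(b) to $\sqrt d\,v_i$, with $i=j+s$ and $u$ the direction of $\delta_t(r_j)$. This gives
$$|\langle v_{j+s},\delta_t(r_j)\rangle|\lesssim\omega_t(r_j)\,r_j^2\Big(\frac{R_{j+s}^2\sqrt{T_0\Pi_{j+s}}}d+\frac{\zeta_{tjs}}{\sqrt d}\Big),\qquad\|\zeta_{tjs}\|_2\lesssim1.\tag{B.2}$$

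**Step 5 (splitting the shift).** Now condition on $\mathbf V$, whose law does not depend on $\theta$. Each logit is affine in $\xi$, with coefficients
$$z_{t,js}=c_0S^{-1/2}\langle v_{j+s},\delta_t(r_j)\rangle.$$
We apply Lemma A.2(a) with $b_{js}=2^{-s}$. Put $h_{js}=\max(\pi_j,\Pi_{j+s})$, and call $(j,s)$ *light* if $4^sh_{js}\le1$. Take $b'_{js}=b_{js}$ on light pairs and $b'_{js}=0$ otherwise. The minimum in the lemma is inside the expectation, so this choice may depend on the transcript.

Summing geometric series and using (B.1),
$$|b-b'|^2\le\sum_{j,s}4^{-s}\big(\mathbf 1\{4^{-s}<\pi_j\}+\mathbf 1\{4^{-s}<\Pi_{j+s}\}\big)\lesssim T/T_0.$$
Next, $S^{-1/2}r_j^2R_{j+s}^2/d=4^s/T_0$. Thus (B.2) gives
$$|\langle z_t,b'\rangle|\lesssim\sum_j\frac{\omega_t(r_j)}{\sqrt{T_0}}\sum_{s\text{ light}}2^s\sqrt{\Pi_{j+s}}+\frac1{\sqrt{Sd}}\sum_{j,s}r_j^22^{-s}\zeta_{tjs}.$$
By Minkowski's inequality, the last term has second moment $O(r_*^4/(Sd))=O(1/T_0)$. Apply Cauchy–Schwarz to the first term with weights $\omega_t(r_j)$, and sum over $t$:
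$$\mathbb E\,b'^\top Mb'\lesssim\frac T{T_0}+\mathbb E\sum_j\Big(\sum_{s\text{ light}}2^sh_{js}\Big)^2.\tag{B.3}$$

**Step 6 (summing the light pairs).** Let $\tau_j^2=\sum_{s\text{ light}}2^sh_{js}^{3/2}$. Every light pair satisfies
$$2^sh_{js}\le\min\big(2^{-s},\,2^{s/3}\tau_j^{4/3}\big).$$
The two geometric sequences cross at the value $\tau_j$, so the inner sum in (B.3) is $O(\tau_j)$. Finally,
$$\sum_j\tau_j^2\le\sum_j\sum_{s:\,4^s\pi_j\le1}2^s\pi_j^{3/2}+\sum_i\sum_{s:\,4^s\Pi_i\le1}2^s\Pi_i^{3/2}\le2\sum_j\pi_j+2\sum_i\Pi_i.$$
By (B.1) this is $O(T/T_0)$. Hence $\mathcal I(\theta)\lesssim T/T_0$. ∎

## C Proof of Lemma 4.1

By scaling, take $\lambda=1$. Put $\bar F=\mathbb E\nabla F(Z)$, so $|\bar F|\le1$.

**Step 1 (conditioning on the answers).** Condition on $Y\ne0$. Norms in Steps 1–3 are conditional on $Y$. The $Z_l$ remain independent. Put
$$\theta_l=Y_l/|Y|,\qquad p(y)=\mathbb P(Y_1=y),\qquad w_l=p(Y_l)^{-1/8}.$$
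For any function $H$, Hölder's inequality gives
$$\mathbb E[H(Z_l)^2\mid Y]^{1/2}\le w_l\|H\|_8,\tag{C.1}$$
where the right side uses the unconditioned Gaussian law. In particular, $a_l=\mathbb E[Z_l\mid Y]$ satisfies $|a_l|\lesssim w_l$. Let $D^2=\sum_l\theta_l^2w_l^2\ge1$. Then $\sum_l|\theta_l|w_l\le\sqrt k\,D$.

**Step 2 (replacing one direction at a time).** Let $W_l=\sum_{i\le l}\theta_iZ_i$ and $t_l^2=\sum_{i>l}\theta_i^2$. For a function $H$, write $H_l=\mathbb E_{Z'}H(W_l+t_lZ')$, with $Z'$ a fresh standard Gaussian. Given $Z_1,\dots,Z_{l-1}$, we have $H_l=\Phi(Z_l)$, where
$$\Phi(z)=\mathbb E_{Z'}H(W_{l-1}+\theta_lz+t_lZ').$$
The Gaussian mean of $\Phi$ is $H_{l-1}$. By (C.1) and Fact A.1(ii),
$$\|H_l-H_{l-1}\|_2\lesssim w_l|\theta_l|\operatorname{Lip}(H).\tag{C.2}$$

For $H=F$, the gradient $\nabla\Phi$ is $(\theta_l^2/\sqrt n)$-Lipschitz and has Gaussian mean $\theta_l(\nabla F)_{l-1}$. So the function
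$$\Phi(z)-F_{l-1}-\theta_l\langle(\nabla F)_{l-1},z\rangle$$
has Gaussian mean zero, and its gradient has $L^8$ norm $O(\theta_l^2)$. By Fact A.1(ii) and (C.1), its value at $Z_l$ has $L^2$ norm $O(w_l\theta_l^2)$. Oddness gives $F_0=0$. Summing over $l$, with $J_l=(\nabla F)_l-\bar F$,
$$\Big\|F(W)-\langle\bar F,W\rangle-\sum_l\theta_l\langle J_{l-1},Z_l\rangle\Big\|_2\lesssim D.$$

**Step 3 (drift and fluctuation).** Split $Z_l=a_l+(Z_l-a_l)$. The function $\langle\nabla F,a_l\rangle$ is $(|a_l|/\sqrt n)$-Lipschitz. Summing (C.2) for this function gives
$$\Big\|\sum_l\theta_l\langle J_{l-1},a_l\rangle\Big\|_2\lesssim\frac1{\sqrt n}\Big(\sum_l|\theta_l|w_l\Big)^2\le\frac{kD^2}{\sqrt n}.$$
The terms $\theta_l\langle J_{l-1},Z_l-a_l\rangle$ are martingale differences. We have $|J_l|\le2+|W_l|/\sqrt n$. Independence and (C.1) give $\mathbb E[|W_l|^2\mid Y]\lesssim(n+k)D^2$. By (C.1) again, the martingale has $L^2$ norm $O(D^2(1+\sqrt{k/n}))$. Altogether,
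$$\|F(W)-\langle\bar F,W\rangle\|_2\lesssim D^2(1+k/\sqrt n).$$

**Step 4 (averaging over the answers).** Cauchy–Schwarz gives $(|Y|D^2)^2\le\sum_lY_l^2w_l^4$. Since $p(y)\le K^8/y^8$, the expectation of this sum is
$$k\sum_yy^2\sqrt{p(y)}\lesssim kK^4.$$
Thus $|Y|F(W)/k$ is within $O(K^2(k^{-1/2}+\sqrt{k/n}))$, in $L^2$, of $k^{-1}\sum_lY_l\langle\bar F,Z_l\rangle$. Both quantities vanish when $Y=0$. The last average has mean $\langle\bar F,\mathbb E[Y_1Z_1]\rangle$ and standard deviation $O(K/\sqrt k)$. ∎

## D Proofs of the upper bounds

### D.1 Slopes and readings

Let $\psi$ be as in Theorem 4.2, and put
$$g=\nabla\psi(0),\qquad X(z)=\langle g,z\rangle,\qquad X_r(z)=\frac{\sqrt n}r\,\psi\Big(\frac{rz}{\sqrt n}\Big),\qquad g_r=\mathbb E\nabla X_r(Z).$$
The function $X_r-X$ satisfies the hypotheses of Lemma 4.1 with $\lambda=r$. Oddness and Fact A.1(ii) give
$$\|X_r-X\|_2\le r,\qquad\|X_r-X\|_8\lesssim r,\qquad|g_r-g|\le r.\tag{D.1}$$
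These three bounds do not use $|g|\le G$.

A *reading at level $\nu$* is a fresh unbiased estimate with centered $L^8$ norm $O(\nu)$. Averaging $\lceil n/(r\nu)^2\rceil$ evaluations reads $X_r(z)$ at level $\nu$. We always have $r\nu\lesssim1$, so the ceiling costs only a constant factor. A *rounded* reading is randomly rounded to an adjacent integer, preserving its mean.

Let $r_i=G2^{-i}$ for $i\ge0$, with the convention $X_{r_{-1}}=0$. Define
$$V_i=(X_{r_i}-X_{r_{i-1}})/r_i,\qquad v_i=\mathbb E\nabla V_i(Z)=\mathbb E[V_i(Z)Z].$$
Then $\|V_i\|_8\lesssim1$, $|v_i|\lesssim1$ and $g-g_{r_j}=\sum_{i>j}r_iv_i$. Reading $V_i$ at level $\nu$ costs $O(n/(r_i^4\nu^2))$. Put
$$q_i=\|X-X_{r_{i-1}}\|_2^2-\|X-X_{r_i}\|_2^2=r_i\,\mathbb E\big[V_i\,(2X-X_{r_i}-X_{r_{i-1}})\big].$$
Since $\alpha=r_m^2$, telescoping gives $|g|^2=\sum_{i=0}^mq_i+O(\alpha)$.

**Lemma D.1 (One level).** *Let $j\ge i$, $k=4^{j-i}$ and $s=r_j\min(1,\sqrt{n/k})$. With $O(n/(r_ir_j)^2+r_j^{-4})$ evaluations one can compute*
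$$\hat q_{ij}=q_i+2r_i\langle v_i,g_s-g\rangle+N+R,$$
*where $\mathbb EN=0$, $\|N\|_2\lesssim r_ir_j$ and $\|R\|_2\lesssim r_is\,(k^{-1/2}+\sqrt{k/n})$. In particular, $\|\hat q_{ij}-q_i\|_2\lesssim r_ir_j$.*

*Proof.* Draw independent Gaussians $Z_1,\dots,Z_k$. Let $Y_l$ be a rounded reading of $V_i(Z_l)$ at level 1. Let $U_l$ be a reading of $(X_{r_i}+X_{r_{i-1}})(Z_l)$ at level $r_i$. Form $W$ by (4.1), and let $\hat X$ be a reading of $X_s(W)$ at level $r_i$. The cost is $O(kn/r_i^4+n/(sr_i)^2)$, as claimed. Set
$$\hat q_{ij}=\frac{r_i}k\Big(2|Y|\hat X-\sum_lY_lU_l\Big).$$
Because $X$ is linear, this equals
$$\frac{r_i}k\sum_lY_l\big(2X(Z_l)-U_l\big)+\frac{2r_i|Y|}k\big(\hat X-X_s(W)\big)+\frac{2r_i|Y|}k(X_s-X)(W).$$
The first term has mean $q_i$, and the second has mean zero. Each has standard deviation $O(r_i^2/\sqrt k)=O(r_ir_j)$. For the first, this uses $\|2X(Z_l)-U_l\|_4\lesssim r_i$. Lemma 4.1 handles the third term. ∎

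### D.2 Proof of Theorem 4.2

Put $S=\lceil\log_4m\rceil$. The *depth* of a pair $(i,j)$ is $t=i+j-2m$, so that $r_ir_j=\alpha2^{-t}$. Let
$$I=\{i:5S\le i\le m-5S\}\quad\text{if }n\ge16^m/m^3,$$
and let $I$ be empty otherwise. Put $\mathcal E=\{0,\dots,m\}\setminus I$.

**Step 1 (levels outside $I$).** For $i\in\mathcal E$, apply Lemma D.1 at depth
$$t_i=\min\big(\lceil i/2\rceil,\lceil\log_2|\mathcal E|\rceil\big).$$
The total $L^2$ error is $O(\alpha\sum_i2^{-t_i})=O(\alpha)$. The cost is at most a constant times
$$\alpha^{-2}\sum_{i\in\mathcal E}\big(n4^{t_i}+16^{m-i+t_i}\big)\lesssim\alpha^{-2}\big(n|\mathcal E|^3+16^m\big).$$
Either $|\mathcal E|\lesssim S$ or $nm^3\le16^m$, so this is within the budget. If $I$ is empty, we are done.

**Step 2 (levels in $I$).** For $i\in I$ and depth $t\in[S,2S]$, we have $4^{j-i}=16^{m-i}4^t$. Hence
$$m^{10}\le4^{j-i}\le n/m^5.\tag{D.2}$$
Apply Lemma D.1 independently for each $i\in I$ at depth $S$. Here $s=r_j$, and the total cost is $O(nm^2/\alpha^2)$. The centered terms $N$ sum to $O(\sqrt m\,\alpha2^{-S})=O(\alpha)$ in $L^2$. By (D.2), the remainders $R$ also sum to $O(\alpha)$.

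The remaining bias is $-2\sum r_ir_j\langle v_i,v_j\rangle$, summed over pairs with $i\in I$ and depth greater than $S$. Depths beyond $2S$ contribute $O(m\alpha4^{-S})=O(\alpha)$. It therefore suffices to estimate
$$\Xi=\sum_j\sum_{i\in I_j}r_ir_j\langle v_i,v_j\rangle,\qquad I_j=\{i\in I:S<i+j-2m\le2S\},$$
within $O(\alpha)$, and to add twice the estimate. At most $m$ of the sets $I_j$ are nonempty, and each has at most $S$ elements.

**Step 3 (orthogonalizing the coarse scales).** Let $\Gamma=(\mathbb E V_iV_{i'})_{i,i'\in I}$. Draw $Cm^2$ Gaussian points, and at each take two independent level-1 readings of every $V_i$, $i\in I$. This costs $O(nm^2/\alpha^2)$. Averaging products and symmetrizing gives $\hat\Gamma$ with $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\lesssim1/C$. For a large constant $C$, with probability at least $0.99$,
$$\Gamma+I\preceq\hat\Gamma+2I\preceq\Gamma+3I,$$
where $I$ in a matrix inequality denotes the identity. Condition on such a $\hat\Gamma$.

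For each $j$, factor the submatrix of $\hat\Gamma+2I$ indexed by $I_j$ as $LL^\top$, with $L$ lower triangular. The entries of $L$ and $L^{-1}$ are $O(1)$. With all indices in $I_j$, define
$$P_{ij}=\sum_{i'\le i}(L^{-1})_{ii'}V_{i'},\qquad\gamma_{ij}=\sum_{i'\ge i}2^{i-i'}L_{i'i},\qquad c_{ij}=\mathbb E\big[P_{ij}(Z)\langle v_j,Z\rangle\big].$$
The coefficients $\gamma_{ij}$ are known and are $O(1)$. Since $\sum_ir_iV_i=\sum_ir_i\gamma_{ij}P_{ij}$,
$$\Xi=\sum_j\sum_{i\in I_j}r_ir_j\gamma_{ij}c_{ij}.$$
For fixed $j$, the Gram matrix of the $P_{ij}$ is at most the identity. Bessel's inequality gives
$$\sum_{i\in I_j}c_{ij}^2\le|v_j|^2\lesssim1.\tag{D.3}$$
Also $\|P_{ij}\|_2\le1$ and $\|P_{ij}\|_8\lesssim S$. Reading each $V_{i'}$ at level $2^{i'-i}$ reads $P_{ij}$ at level 1, at total cost $O(n/r_i^4)$.

**Step 4 (one correlation).** Let $k=\lceil\sqrt S\,4^{j-i}\rceil$. Take rounded level-1 readings $Y_l$ of $P_{ij}$ at $k$ fresh Gaussian points, and form $W$. Read $V_j(W)$ at level $\sqrt{k/S}$, and multiply by $|Y|/k$ to obtain $\hat c_{ij}$. At depth $t$ this costs
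$$O\Big(\frac{kn}{r_i^4}+\frac{nS}{kr_j^4}\Big)=O\big(n\sqrt S\,4^t/\alpha^2\big).$$
Since $j\ge1$, Lemma 4.1 applies to $V_j$ with $\lambda=3$ and $K\lesssim S$. By (D.2), its error is $O(S^{9/4}m^{-5/2})=O(1/m)$. The last reading adds centered noise of variance $O(\mathbb EY_1^2/S)=O(1/S)$. Thus
$$|\mathbb E\hat c_{ij}-c_{ij}|\lesssim1/m,\qquad\mathbb E\hat c_{ij}^2\lesssim c_{ij}^2+1/S.$$

**Step 5 (sampling the pairs).** Select each pair in the sum for $\Xi$ independently, with probability $p_t=4^{S-t}$ at depth $t$. Let
$$\hat\Xi=\sum_{\text{selected }(i,j)}r_ir_j\gamma_{ij}\hat c_{ij}/p_t.$$
Its bias is $O(\sum r_ir_j/m)=O(\alpha)$. By (D.3),
$$\operatorname{Var}\hat\Xi\lesssim\alpha^24^{-S}\sum_j\sum_{i\in I_j}\big(c_{ij}^2+1/S\big)\lesssim\alpha^24^{-S}m\le\alpha^2.$$
There are at most $mS$ pairs, each of expected cost $O(n\sqrt S\,4^S/\alpha^2)$. The expected total is therefore $O(nm^2S^{3/2}/\alpha^2)$.

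Stop the algorithm at a large constant multiple of the stated budget, or if a factorization in Step 3 fails. Markov's inequality, applied to the cost and to the squared error, completes the proof. ∎

### D.3 From evaluations to comparisons

Let $\psi_0(x)=(\phi(x)-\phi(-x))/2$. This function is odd and 1-smooth, and $\nabla\psi_0(0)=\nabla\phi(0)$.

**Screening large gradients.** Draw one Gaussian $Z$, and let $\vartheta$ be the logit of the pair $\pm GZ/\sqrt n$. By (D.1),
$$\vartheta=\frac{2G}{\sqrt n}\big(\langle\nabla\phi(0),Z\rangle+e\big),\qquad\|e\|_2\le G.$$
With probability at least $0.97$, we have $|e|\le10G$ and
$$|\nabla\phi(0)|/100\le|\langle\nabla\phi(0),Z\rangle|\le3|\nabla\phi(0)|.$$
On this event, $|\vartheta|\le26A/\sqrt n$ for accept instances, while $|\vartheta|\ge60A/\sqrt n$ if $|\nabla\phi(0)|\ge4000G$. Since $A/\sqrt n\le1$, repeating the comparison $O(n/A^2)$ times separates these cases with probability $0.99$. The verifier rejects if this nonadaptive test reports a large logit. It remains to handle $|\nabla\phi(0)|\le4000G$.

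**Simulating evaluations.** In that case $\psi_0$ and its gradient are $O(1)$ on the unit ball. For a small absolute $c_1$, the function
$$\psi(x)=c_1\chi(|x|)\psi_0(x)$$
satisfies the hypotheses of Theorem 4.2.

For $|x|\ge1$, return 0. For $|x|<1$, use the estimator of Chayti et al. (2026): compare $(x,-x)$ until the answer changes. If the initial run has length $N$, take $\pm\sum_{k\le N}1/k$, with the plus sign for a run of ones. With $p=\sigma(2\psi_0(x))$, its mean is
$$\sum_{k\ge1}\frac{p^k-(1-p)^k}k=2\psi_0(x).$$
The logit is bounded, so $N$ has uniformly geometric tails. Multiplying by $c_1\chi(|x|)/2$ gives an evaluation of $\psi$ at $O(1)$ expected cost.

**The adaptive verifier.** The two promises are separated by an estimate of $|\nabla\psi(0)|^2$ with error below $c_1^2\eta A$. Apply Theorem 4.2 with $4^m$ a sufficiently large constant multiple of $1/\eta$. Then $m\asymp\ell$, $\alpha\asymp\eta A$ and $16^m\asymp\eta^{-2}$. Cap the comparisons at a large constant times the number of evaluations. The total failure probability is below $1/3$, and the cost is $O((n\Lambda(\eta)+\eta^{-2})/(A\eta)^2)$.

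**The nonadaptive verifier.** Let $r=c\eta G$ and $k=\lceil(c\eta)^{-2}\rceil$, for a small absolute $c$. At each of $k$ Gaussian points, take two independent readings of $X_r$ at level $G$, and average their products. By (D.1), both the bias and the standard deviation, as an estimate of $|\nabla\psi(0)|^2$, are $O(c\eta A)$.

Each reading uses $N=\lceil n/(rG)^2\rceil\ge k$ evaluations at a single point. Allot it $CN$ comparisons in advance. For large $C$, Chebyshev's inequality bounds the chance that these run out by $O(1/(C^2N))$. A union bound over the $2k$ readings makes the total chance at most $0.01$. All queries are now fixed by the seed, and their number is $O(kN)=O(n/(A^2\eta^4))$.

This completes the proof of Theorem 2.1. ∎
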